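\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vr}{v_{\mathrm{res}}}
\newcommand{\vt}{v_{\mathrm{thr}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\textbf{Spike-adding with several slow variables:}\\
\textbf{a devil's staircase in adaptive integrate and fire models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study adaptive integrate and fire (AIF) models with $m\ge2$ slow, purely spike-triggered adaptation currents that decay exponentially at distinct rates. The voltage nonlinearity is piecewise linear (PWL), or smooth and convex. With a single current, the transition from bursts of $N$ spikes to bursts of $N+1$ spikes is organised by a canard explosion. We prove that a second current changes the mechanism. For every $m\ge2$ and $N\ge1$, the transition takes up a parameter interval of order $\eps\log(1/\eps)$ in the PWL case and $\eps^{2/3}$ in the smooth case, where $\eps$ is the timescale ratio. As $\eps\to0$, the rescaled interval is filled by a devil's staircase, up to a Cantor set of Hausdorff dimension zero. The step labelled $p/q$ carries a stable cycle of $q$ bursts, of which $p$ have the extra spike, arranged in Sturmian order. If $m=2$, or if $N$ is large, this cycle attracts any bounded set of reset states apart from a subset whose measure tends to zero. Reset-induced canard cycles persist, but they too are spread over an interval of order $\eps\log(1/\eps)$ or $\eps^{2/3}$.
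\end{abstract}

%------------------------------------------------------------
\section{Introduction}
\label{sec:intro}
%------------------------------------------------------------
A bursting neuron fires groups of spikes separated by silent phases. A basic question about a bursting model is how the number of spikes per burst changes with a parameter. In square-wave bursters with one slow variable, such \textit{spike-adding transitions} are very abrupt. They are mediated by \textit{canards}, which are trajectories that follow a repelling slow manifold, and they may involve chaos~\cite{DKK,Terman}.

\textit{Adaptive integrate and fire (AIF)} models~\cite{BG,CTW,Izh} replace the spike by a reset and give a minimal setting for this question. With one adaptation variable they reduce to an interval map~\cite{TB}. Rubin, Signerska-Rynkowska, Touboul and Vidal~\cite{RSTV} used this map to establish period incrementing and to study chaos at the transitions. Desroches, Kowalczyk and Rodrigues~\cite{DKR} considered a piecewise-linear (PWL) model. They constructed cycles with any number of resets, related the passage from two to three resets to \textit{reset-induced canard cycles}, and computed the explosive branches of these cycles. They concluded by asking whether this structure persists with more variables, and above all with more slow variables. The question matters for applications, since cortical neurons adapt on several timescales and fitted models commonly contain several adaptation terms~\cite{KTS,PNMG}.

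In the present work we answer it for any finite number of spike-triggered adaptation currents with distinct decay rates. We treat the PWL model of~\cite{DKR} and smooth convex models, which include the quadratic and exponential ones without subthreshold adaptation. The canard cycles persist, but the explosion does not. A gap of algebraic width opens between stable $N$-spike bursting and stable $(N+1)$-spike bursting. In this gap the neuron mixes the two burst sizes, and every rational proportion occurs stably once the timescale ratio $\eps$ is small enough. The corresponding parameter intervals form a complete devil's staircase in the limit $\eps\to0$.

The mechanism is the following. A burst starts slightly after the total adaptation current has fallen to its value at the fold of the critical manifold. The undershoot depends on the speed at which the current is falling. With one slow variable this speed is the same for all bursts. With several, it records the past: after a long burst the slower currents dominate, the undershoot is smaller, and fewer spikes are needed to end the next burst. This negative feedback is weak, but it acts on a far larger scale than canards do.

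Devil's staircases are classical for contracting interval maps with a gap, such as the Nagumo--Sato neuron~\cite{Hata,Keener,NS}; see the survey~\cite{GAK}. Discontinuous return maps have also been derived for generalised linear integrate and fire neurons~\cite{JMBNR} and for mixed-mode oscillators~\cite{PHDP}. Our limiting map is a nonlinear piecewise contraction in dimension $m-1$, where $m$ is the number of slow variables, so rotation theory does not apply when $m\ge3$. The theory of quasi-contractions~\cite{GT,GAK}, applied to forced neurons in~\cite{GH}, constrains itineraries in higher dimension under a stronger contraction hypothesis. It does not by itself show that all rotation numbers occur. We obtain this from an exchange lemma, which determines the effect of moving one spike from a burst to the next.

The paper is organised as follows. Section~\ref{sec:models} introduces the models and estimates the time between resets. Section~\ref{sec:adding} states the results and constructs the staircase and the canard cycles. Section~\ref{sec:global} deals with global attraction. Section~\ref{sec:comp} compares the results with the planar case, and Section~\ref{sec:conc} lists open questions.

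%------------------------------------------------------------
\section{AIF models with several slow variables and their slow-fast analysis}
\label{sec:models}
%------------------------------------------------------------
\subsection{The models}
In slow time, we consider
\begin{equation}\label{eq:model}
\eps\dot v=f(v)+I-\sum_{i=1}^m w_i,\qquad \dot w_i=-\lambda_iw_i\quad(1\le i\le m),
\end{equation}
with the reset rule
\begin{equation}\label{eq:reset}
(v,w)\longrightarrow(\vr,\;w+k\mu)\qquad\text{when }v=\vt .
\end{equation}
Throughout, $w$ lies in the open positive orthant $\R^m_+$, and
\[
m\ge2,\quad 0<\lambda_1<\dots<\lambda_m,\quad \mu_i>0,\quad \sum_i\mu_i=1,\quad I>0,\quad 0<\vr<\vt .
\]
The increment $k>0$ is the bifurcation parameter. The function $f$ is of one of two types. To each type we attach a scale $\delta=\delta(\eps)$ and an increasing function $\Gamma$ on $(0,\infty)$.
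\begin{itemize}
\item[(L)] $f(v)=|v|$. Then $\delta=\eps\log(1/\eps)$ and $\Gamma(\sigma)=\sigma$.
\item[(S)] $f$ is $C^\infty$, with $f''>0$ and $f(0)=f'(0)=0$. Then $\delta=\eps^{2/3}$ and $\Gamma(\sigma)=\Omega_0\,(2\sigma^2/f''(0))^{1/3}$, where $-\Omega_0\approx-2.338$ is the largest zero of the Airy function.
\end{itemize}
In both cases $\eps=o(\delta)$. Type (L) with a single slow variable is the main model of~\cite{DKR}. Type (S) includes $f(v)=v^2$ and $f(v)=e^v-v-1$. We write
\[
H=f(\vr),\qquad W(w)=\sum_iw_i,\qquad \sigma(w)=\sum_i\lambda_iw_i,\qquad \psi^tw=(e^{-\lambda_it}w_i)_i .
\]
Thus $W$ is the total adaptation current and $\sigma$ is the speed at which it decays.

\subsection{Fast and slow subsystems}
The critical manifold is $\{f(v)=W-I\}$. For $W>I$ it has an attracting branch in $\{v<0\}$ and a repelling branch in $\{v>0\}$. These meet at $W=I$, and the repelling branch meets $\{v=\vr\}$ at $W=I+H$. After a reset, the fast subsystem therefore spikes again if $W<I+H$ and goes to rest if $W>I+H$.

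On either branch the slow flow is $\psi^t$, so silent phases end near the simplex
\[
\Delta=\{\xi\in\R^m_+:\ W(\xi)=I\}.
\]
For $w\in\R^m_+$, let $T(w)\in\R$ be the unique time with $\psi^{T(w)}w\in\Delta$, and put $Pw=\psi^{T(w)}w$. The function $T$ is smooth and strictly increasing in each $w_i$.

\subsection{Time between resets}
Let $T_\eps(w)$ be the time needed to reach the threshold from $(\vr,w)$. It is bounded for bounded $w$, uniformly in small $\eps$, because $v$ stays bounded below and $\eps\dot v\ge I/2$ once $W\le I/2$.

\begin{lemma}\label{lem:flight}
The function $T_\eps$ is $C^1$ and its partial derivatives are positive. Fix $c>0$. As $\eps\to0$, the following hold uniformly for $w$ in a compact subset of $\R^m_+$.
\begin{itemize}
\item[(a)] If $W(w)\le I+H-c\delta$, then $v$ increases up to the threshold, $T_\eps(w)\to0$ and $DT_\eps(w)\to0$. If $W(w)\le I+H-c$, then $T_\eps(w)=O(\eps)$.
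\item[(b)] If $W(w)\ge I+H+c\delta$, then the trajectory visits $\{v<0\}$, $T_\eps(w)-T(w)\to0$, $DT_\eps(w)-DT(w)\to0$, and
\begin{equation}\label{eq:delay}
W(\psi^{T_\eps(w)}w)=I-\delta\,\Gamma(\sigma(Pw))+o(\delta).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Put $V=\eps\dot v$ and $Z(t)=\exp\big(-\eps^{-1}\int_0^tf'(v)\big)$. Almost everywhere,
\begin{equation}\label{eq:V}
\dot V=\eps^{-1}f'(v)V+\sigma(\psi^tw),\qquad \frac{d}{dt}(ZV)=Z\sigma(\psi^tw)>0 .
\end{equation}
So $V$ vanishes at most once, and is positive afterwards. It follows that the threshold is crossed transversally and that $v$ vanishes at most twice. The variational equation is therefore valid in case (L) as well, and $T_\eps$ is $C^1$. Together with~\eqref{eq:V}, the variational equation gives
\begin{equation}\label{eq:DT}
\frac{\partial T_\eps}{\partial w_i}
=\frac{\int_0^{T_\eps}Z(t)e^{-\lambda_it}\,dt}{I+H-W(w)+\int_0^{T_\eps}Z(t)\sigma(\psi^tw)\,dt}.
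\end{equation}
The denominator equals $Z(T_\eps)V(T_\eps)$ and is positive.

(a) Let $a=I+H-W(w)>0$. By convexity $V\ge a+f'(\vr)(v-\vr)$, so $T_\eps=O(\eps\log(1+1/a))$. Moreover $Z(t)\le e^{-f'(\vr)t/\eps}$, so~\eqref{eq:DT} is $O(\eps/a)$.

(b) Here $V(0)\le-c\delta$. Since $\eps=o(\delta)$, equation~\eqref{eq:V} gives $\dot V\le f'(\vr/2)V/(2\eps)<0$ for as long as $v\ge\vr/2$. As $V$ is bounded, this stage lasts a time $O(\eps\log(1/\eps))$. Then $v$ becomes negative within a further time $O(\eps)$, and it cannot return to $0$ before time $T=T(w)$. By Tikhonov's theorem, $v$ converges to the attracting branch $v_-(t)$ locally uniformly on $(0,T)$. Since $v_-$ increases, $V>0$ from any fixed positive time on, for small $\eps$.

In case (L), let $t_1\ge T$ be the time at which $v$ returns to $0$. Before $t_1$ we have $\dot V=-V/\eps+\sigma$ on an interval of length bounded below, so $V(t_1)\asymp\eps$. Since $V(t_1)=I-W(\psi^{t_1}w)$, we get $t_1=T+O(\eps)$. After $t_1$ we have $\dot V=V/\eps+\sigma$, so $V(t)\asymp\eps e^{(t-t_1)/\eps}$. At the threshold $\vt\le V\le\vt+I$. Hence $T_\eps=T+\eps\log(1/\eps)+O(\eps)$, which gives~\eqref{eq:delay}.

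In case (S) we use the classical asymptotics at a jump point~\cite{KS,MR}. For fixed $\eta>0$, consider the solutions of $\nu\,dv/dg=f(v)+g$ that start at $g=-\eta$ in a compact subset of $\{v<0\}$. As $\nu\to0$, they reach $\vt$ at
\[
g=\Omega_0\big(2\nu^2/f''(0)\big)^{1/3}(1+o(1)).
\]
In terms of $g=I-W$, our solution satisfies $\eps\sigma\,dv/dg=f(v)+g$. For $|g|\le\eta$ with $\eta$ small, the right-hand side is $V>0$ and $|\sigma-\sigma(Pw)|\le C\eta$. The solution is thus enclosed by those with $\nu=\eps(\sigma(Pw)\pm C\eta)$ and the same value at $g=-\eta$. Letting $\eps\to0$ and then $\eta\to0$ gives~\eqref{eq:delay}.

In both cases $T_\eps-T\to0$. Finally, $Z\le1$ until $v$ becomes negative, and $Z$ increases from then until time $T$. For $0<t<T$, the quantity $\eps\log Z(t)$ tends to $\int_0^t|f'(v_-)|$, which is strictly increasing in $t$. So $\int_0^{T_\eps}Z\to\infty$, and the normalised measure $Z\,dt$ concentrates at $T$. Hence~\eqref{eq:DT} equals $e^{-\lambda_iT}/\sigma(Pw)+o(1)=\partial T/\partial w_i+o(1)$.
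\end{proof}

%------------------------------------------------------------
\section{Spike-adding in system~\eqref{eq:model}--\eqref{eq:reset}}
\label{sec:adding}
%------------------------------------------------------------
\subsection{Setup and main results}
\begin{definition}
A \textit{spike} is a reset. A \textit{burst} is a maximal run of consecutive spikes between which the trajectory does not visit $\{v<0\}$. A cycle is \textit{stable} if it gives an exponentially stable periodic orbit of the map from one reset to the next.
\end{definition}

Fix $N\ge1$. A burst must raise $W$ from about $I$ to above $I+H$, so the transition between $N$ and $N+1$ spikes takes place near $k_0=H/N$. We magnify it by setting
\begin{equation}\label{eq:k}
k=k_\eps(\theta)=\frac{H+\delta\,\Gamma(\theta)}{N},\qquad\theta>0 .
\end{equation}
For $x\in\{0,1\}$ put $h_x=(N+x)k_0$. Define $\bar T_x>0$, $\bar\xi^x\in\Delta$ and $\theta_x$ by
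\begin{equation}\label{eq:fixed}
\bar\xi^x_i=\frac{h_x\mu_i}{e^{\lambda_i\bar T_x}-1},\qquad W(\bar\xi^x)=I,\qquad\theta_x=\sigma(\bar\xi^x).
\end{equation}

\begin{theorem}[Devil's staircase]\label{thm:stair}
Let $m\ge2$ and $N\ge1$. Then $\theta_1<\theta_0$, and there are nonempty open intervals $J_\rho$, indexed by the rationals $\rho\in[0,1]$ and independent of $\eps$, with the following properties.
\begin{itemize}
\item[(i)] $J_0=(\theta_0,\infty)$ and $J_1=(0,\theta_1)$. If $\rho<\rho'$, then $\sup J_{\rho'}<\inf J_\rho$.
\item[(ii)] The set $[\theta_1,\theta_0]\setminus\bigcup_\rho J_\rho$ is a Cantor set of Hausdorff dimension zero.
\item[(iii)] Let $\rho=p/q$ in lowest terms and let $J\subset J_\rho$ be compact. For all small $\eps$ and all $\theta\in J$, system~\eqref{eq:model}--\eqref{eq:reset} with $k=k_\eps(\theta)$ has a stable cycle with $q$ bursts and $qN+p$ resets. Its $n$th burst has $N+\lfloor(n+1)\rho\rfloor-\lfloor n\rho\rfloor$ spikes.
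\end{itemize}
In particular, the transition interval $[k_\eps(\theta_1),k_\eps(\theta_0)]$ has length $\delta\,(\Gamma(\theta_0)-\Gamma(\theta_1))/N$. The proportion of it on which there is a stable cycle with both burst sizes tends to $1$ as $\eps\to0$.
\end{theorem}

\begin{theorem}[Global attraction]\label{thm:global}
There is an integer $N_0$, depending only on $\lambda,\mu,I,H$, for which the following holds. Let $\theta\in J_\rho$ and $k=k_\eps(\theta)$. Assume that $\rho\in\{0,1\}$, or $m=2$, or $N\ge N_0$. In any bounded subset of $\R^m_+$, consider the points $w$ such that the trajectory of $(\vr,w)$ does not converge to the cycle of Theorem~\ref{thm:stair}. Their Lebesgue measure tends to $0$ as $\eps\to0$.
\end{theorem}

\begin{theorem}[Canards without explosion]\label{thm:canard}
Let $m\ge2$ and $N\ge1$. There are $\tau_*>0$ and a smooth function $\theta_c$ on $[0,\tau_*)$, with $\theta_c(0)=\theta_1$ and $\theta_c'>0$, for which the following holds. For each $\tau\in(0,\tau_*)$ and all small $\eps$, there is a value $k=k_\eps(\theta_c(\tau)+o(1))$ at which the system has a cycle with a single burst of $N+1$ spikes. The last two spikes are separated by a time $\tau$, during which the cycle follows the repelling branch of the critical manifold.
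\end{theorem}

\subsection{The burst map and its singular limit}
Define $F_0,F_1:\Delta\to\Delta$ by $F_x(\xi)=P(\xi+h_x\mu)$. The point $\bar\xi^x$ is fixed by $F_x$. The \textit{singular burst map} is
\begin{equation}\label{eq:sing}
\xi_{n+1}=F_{x_n}(\xi_n),\qquad x_n=\begin{cases}0&\text{if }\sigma(\xi_n)<\theta,\\1&\text{if }\sigma(\xi_n)>\theta,\end{cases}
\end{equation}
where either value of $x_n$ is allowed if $\sigma(\xi_n)=\theta$.

For $\eps>0$, we describe the state $w$ just before the first reset of a burst by the coordinates
\[
\xi=Pw,\qquad\omega=W(w)-I+\delta\,\Gamma(\sigma(\xi)).
\]

\begin{proposition}\label{prop:burst}
Let $(\xi,\theta)$ range over a compact subset of $\Delta\times(0,\infty)$ on which $\sigma(\xi)\ne\theta$, and let $x$ be the letter chosen by~\eqref{eq:sing}. There is $c>0$ such that, for small $\eps$ and $|\omega|\le c\delta$, the burst starting at $(\xi,\omega)$ has $N+x$ spikes. The next burst starts at $(\xi',\omega')$ where, uniformly,
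\[
\xi'=F_x(\xi)+o(1),\qquad\omega'=o(\delta),\qquad
\frac{\partial(\xi',\omega')}{\partial(\xi,\omega)}=\begin{pmatrix}DF_x(\xi)+o(1)&O(1)\\o(1)&o(1)\end{pmatrix}.
\]
\end{proposition}

\begin{proof}
Choose $c$ with $|\Gamma(\theta)-\Gamma(\sigma(\xi))|\ge3c$. By Lemma~\ref{lem:flight}(a), the first $N$ spikes are separated by times $O(\eps)$. After the $N$th reset we therefore have
\begin{equation}\label{eq:afterN}
W=I+H+\delta\big(\Gamma(\theta)-\Gamma(\sigma(\xi))\big)+\omega+O(\eps).
\end{equation}
If $x=0$, Lemma~\ref{lem:flight}(b) applies and the burst ends. If $x=1$, part (a) gives one more spike. After it $W=I+H+k_0+o(1)$, and part (b) applies. In both cases, the derivative estimates of the lemma show that the map to the next burst is $C^1$-close to $w\mapsto P(w+h_x\mu)$. The coordinates $(\xi,\omega)$ converge in $C^1$ to $(Pw,W(w)-I)$. This gives the statements on $\xi'$ and on the derivative, and $\omega'=o(\delta)$ is~\eqref{eq:delay}.
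\end{proof}

We measure distances by an analogue of Hilbert's projective metric. Put $\ell_i(w)=\lambda_i^{-1}\log w_i$. In these coordinates $\psi^t$ is a translation along $\mathbf 1=(1,\dots,1)$, so $\ell$ identifies $\Delta$ with $\R^m/\R\mathbf 1$. On this space $\osc r=\max_ir_i-\min_ir_i$ is a norm. We set $\dist(\xi,\xi')=\osc(\ell(\xi)-\ell(\xi'))$.

\begin{lemma}\label{lem:contr}
Let $\kappa=I/(I+H\min_i\mu_i)<1$. If $a_i\ge H\mu_i$ for all $i$, then $\xi\mapsto P(\xi+a)$ is a $\kappa$-contraction of $\Delta$ and a local diffeomorphism.
\end{lemma}

\begin{proof}
For $\xi,\xi'\in\Delta$, the vector $r=\ell(\xi)-\ell(\xi')$ satisfies $\min r_i\le0\le\max r_i$. The derivative of $\ell_i(w+a)$ with respect to $\ell_i(w)$ is $w_i/(w_i+a_i)$. Adding $a$ therefore multiplies each $r_i$ by a factor in $(0,\kappa]$, while $P$ leaves $\osc r$ unchanged. Likewise, a nonzero tangent vector to $\Delta$ has entries of both signs. These signs are preserved, so its image is not a multiple of $\mathbf 1$.
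\end{proof}

Consequently, every sequence $x\in\{0,1\}^\Z$, whether or not it obeys the rule in~\eqref{eq:sing}, determines a unique $\dist$-bounded solution $\xi_n(x)$ of $\xi_{n+1}=F_{x_n}(\xi_n)$. All these points lie in one compact set, and $\xi_n(x)$ depends only on the letters $x_j$ with $j<n$. If $x$ and $x'$ agree in the $Q$ places preceding $n$, then
\begin{equation}\label{eq:memory}
|\xi_n(x)-\xi_n(x')|\le C\kappa^Q .
\end{equation}
Define the burst times by $s_0=0$ and $s_{n+1}-s_n=T(\xi_n+h_{x_n}\mu)$. Then
\begin{equation}\label{eq:sum}
\xi_{n,i}=k_0\mu_i\sum_{j<n}(N+x_j)\,e^{-\lambda_i(s_n-s_j)} .
\end{equation}
We read this as a sum over past spikes, of which $N+x_j$ are fired at time $s_j$. We call $x$ \textit{admissible} if it obeys~\eqref{eq:sing} along $\xi_n(x)$ for all $n\in\Z$.

\subsection{Existence of cycles with two burst sizes}
\subsubsection{Moving one spike}
Call $z\in\R^m$ \textit{single-crossing} if, for some $i_0\in\{1,\dots,m\}$, we have $z_i\ge0$ for $i\le i_0$ and $z_i\le0$ for $i>i_0$. For every strictly decreasing function $\phi$, we then have
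\begin{equation}\label{eq:sc}
\sum_i\phi(\lambda_i)z_i\ \ge\ \phi(\lambda_{i_0})\,W(z),
\end{equation}
with strict inequality if $z$ has a negative entry. We mostly use $\phi(\lambda)=-\lambda$ and $\phi(\lambda)=e^{-\lambda t}$. The next lemma is an instance of the variation-diminishing property of the exponential kernel~\cite{Karlin}.

\begin{lemma}\label{lem:cross}
Let $u_i=k_0\mu_i\sum_je^{-\lambda_i\alpha_j}$ and $u^*_i=k_0\mu_i\sum_je^{-\lambda_i\alpha^*_j}$ be convergent sums. Suppose that, for some $A\in\R$, each $\alpha_j$ lies in the closed interval with endpoints $A$ and $\alpha^*_j$, and that $\alpha_j\ne\alpha_j^*$ for some $j$. If $W(u)\ge W(u^*)$, then $u_1>u_1^*$ and $W(\psi^tu)>W(\psi^tu^*)$ for all $t>0$. If $W(u)=W(u^*)$, then also $\sigma(u)<\sigma(u^*)$.
\end{lemma}

\begin{proof}
We have $u_i-u_i^*=k_0\mu_i\lambda_ie^{-\lambda_iA}G(\lambda_i)$, where
\[
G(\lambda)=\sum_j\int_{\alpha_j}^{\alpha_j^*}e^{-\lambda(r-A)}\,dr .
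\]
Each nonzero term is strictly decreasing in $\lambda$, both when $A\le\alpha_j<\alpha_j^*$ and when $\alpha_j^*<\alpha_j\le A$. So $G(\lambda_1)>\dots>G(\lambda_m)$. Since $m\ge2$ and $W(u-u^*)\ge0$, the vector $u-u^*$ has a positive first entry and is single-crossing. If $W(u-u^*)=0$, it also has a negative entry. Now apply~\eqref{eq:sc}.
\end{proof}

\begin{lemma}[Exchange lemma]\label{lem:swap}
Let $x,x^*\in\{0,1\}^\Z$ agree except that $(x_0,x_1)=(0,1)$ and $(x_0^*,x_1^*)=(1,0)$. Let $\xi_n,\xi_n^*$ be their states and $s_n,s_n^*$ their burst times. If $d_n=s_n-s_n^*$ tends to $0$ as $n\to+\infty$, then $\sigma(\xi_n)<\sigma(\xi_n^*)$ for all $n\ge2$.
\end{lemma}

\begin{proof}
Pair the spikes of the two sequences burst by burst. One spike of each is left over, and we pair these two as well. This \textit{moved spike} is fired at time $s_1$ in $x$ and at time $0$ in $x^*$.

Clearly $d_j=0$ for $j\le0$, and $d_1<0$. Just after burst $1$, no spike of $x$ is older than its partner in $x^*$, and some are younger. So $\xi_1+h_1\mu>\xi_1^*+h_0\mu$ in every component, which gives $d_2>d_1$. The following statement thus holds for $n=2$:
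\begin{equation}\label{eq:ind}
d_1<d_2<\dots<d_n\qquad\text{and}\qquad d_{n-1}\le0 .
\end{equation}
Assume~\eqref{eq:ind} for some $n\ge2$.

\textit{Step 1: $d_n\le0$.} Suppose that $d_n>0$. Put $u=\psi^{-d_n}\xi_n$, so that $W(u)>I=W(\xi_n^*)$. Both $u$ and $\xi_n^*$ are sums over the spikes of the bursts $j<n$, with ages $\alpha$ and $\alpha^*$ measured at time $s_n^*$. Take $A=s_n^*-s_1$. For $j\le0$, paired ages are equal. For $1\le j<n$ we have $\alpha^*\le\alpha\le A$, since $d_j\le0$. For the moved spike, $\alpha=A<\alpha^*$.

By Lemma~\ref{lem:cross}, the ratio $W(\psi^tu)/W(\psi^t\xi_n^*)$ exceeds $1$ for all $t\ge0$, and so does its limit $u_1/\xi^*_{n,1}$. It is therefore at least $e^{\lambda_m\eta}$ for some $\eta>0$. Hence
\begin{equation}\label{eq:shift}
W(\psi^{t+\eta}u)\ge W(\psi^t\xi_n^*)\qquad(t\ge0).
\end{equation}
For $l\ge n$, the time $s_l$ is where the decreasing function
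\[
t\longmapsto W(\psi^{t-s_n^*}u)+\sum_{n\le j<l}h_{x_j}W(\psi^{t-s_j}\mu)
\]
takes the value $I$. Suppose that $d_j\ge\eta$ for $n\le j<l$. By~\eqref{eq:shift}, the value of this function at $t=s_l^*+\eta$ is then at least $W(\xi_l^*)=I$, so $d_l\ge\eta$. By induction $d_l\ge\eta$ for all $l\ge n$, which contradicts $d_l\to0$.

\textit{Step 2: $\sigma(\xi_n)<\sigma(\xi_n^*)$ and $d_{n+1}>d_n$.} Now measure ages at time $s_n$ in $x$ and at time $s_n^*$ in $x^*$, and take $A=s_n-s_1$. Paired spikes of burst $j$ satisfy $\alpha-\alpha^*=d_n-d_j$. For $1\le j<n$, this gives $\alpha^*<\alpha\le A$ by~\eqref{eq:ind}. For $j\le0$, it gives $A<\alpha\le\alpha^*$ by Step~1. For the moved spike, $\alpha=A<s_n^*=\alpha^*$. Lemma~\ref{lem:cross} yields $\sigma(\xi_n)<\sigma(\xi_n^*)$, and also $W(\psi^t\xi_n)>W(\psi^t\xi_n^*)$ for $t>0$. Since $x_n=x_n^*$, the next silent phase is longer for $x$, that is, $d_{n+1}>d_n$.

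So~\eqref{eq:ind} holds for $n+1$, and the lemma follows by induction.
\end{proof}

\subsubsection{Ordering of Sturmian cycles}
Let $0<p<q$ be coprime and $\rho=p/q$. For $j\in\Z/q\Z$ put
\[
x^{(j)}_n=\Big\lfloor\frac{j+(n+1)p}{q}\Big\rfloor-\Big\lfloor\frac{j+np}{q}\Big\rfloor,\qquad\zeta_j=\xi_0(x^{(j)}).
\]
Then $\zeta_{j+p}=F_0(\zeta_j)$ for $0\le j<q-p$, and $\zeta_{j+p}=F_1(\zeta_j)$ for $q-p\le j<q$. The sequences $y=x^{(q-p-1)}$ and $y^*=x^{(q-p)}$ can be written
\begin{equation}\label{eq:mech}
y_n=\lceil n\rho\rceil-\lceil(n-1)\rho\rceil,\qquad y^*_n=\lfloor n\rho\rfloor-\lfloor(n-1)\rho\rfloor .
\end{equation}
With $j_n=(n-1)p\bmod q$, we have $\xi_n(y)=\zeta_{j_n-1}$ and $\xi_n(y^*)=\zeta_{j_n}$. Hence $(y_0,y_1)=(0,1)$, $(y_0^*,y_1^*)=(1,0)$, and $y_n=y_n^*$ for $2\le n<q$.

To use the exchange lemma we need an exchange that causes no net delay. The choice below is suggested by a property of Sturmian sequences: they admit an exchange of two adjacent letters that creates each finite pattern as often as it destroys it~\cite{BLS}.

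\begin{proposition}\label{prop:order}
We have $\sigma(\zeta_0)<\sigma(\zeta_1)<\dots<\sigma(\zeta_{q-1})$. Moreover, let $2\le n\le q$. Start from $\zeta_{q-p-1}$ or $\zeta_{q-p}$, and apply the maps labelled by either of the words $y_0\cdots y_{n-1}$ and $y_0^*\cdots y^*_{n-1}$. At the resulting point, $\sigma$ lies in $[\sigma(\zeta_{j_n-1}),\sigma(\zeta_{j_n})]$.
\end{proposition}

\begin{proof}
Let $x_n=y_n^*$ for $n<0$ and $x_n=y_n$ for $n\ge0$. Let $x^*_n=x_{n-q}$. These two sequences differ exactly as in Lemma~\ref{lem:swap}. Since one is a shift of the other,
\[
d_n=(s_n-s_{n-q})-(s_0-s_{-q}).
\]
The second bracket is the period of the cycle $(\zeta_j)$. The first tends to the same period, because $y$ and $y^*$ describe the same cycle. So $d_n\to0$, and the lemma gives
\[
\sigma(\xi_n(x))<\sigma(\xi_{n-q}(x))\qquad(n\ge2).
\]
For $2\le n\le q$ we have $\xi_{n-q}(x)=\zeta_{j_n}$, while $\xi_{n+lq}(x)\to\zeta_{j_n-1}$ as $l\to\infty$. Therefore
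\begin{equation}\label{eq:between}
\sigma(\zeta_{j_n-1})<\sigma(\xi_n(x))<\sigma(\zeta_{j_n}).
\end{equation}
The indices $j_2,\dots,j_q$ run through $1,\dots,q-1$, so the ordering follows.

Next let $\tilde x_n=y_n$ for $n<0$ and $\tilde x_n=y_n^*$ for $n\ge0$. The same argument, with $(\tilde x_{n-q})_n$ and $\tilde x$ in the roles of $x$ and $x^*$, gives $\sigma(\xi_{n-q}(\tilde x))<\sigma(\xi_n(\tilde x))$ for $n\ge2$. So~\eqref{eq:between} also holds for $\tilde x$. The four points in the second assertion are $\xi_n(y)$, $\xi_n(y^*)$, $\xi_n(x)$ and $\xi_n(\tilde x)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:stair}}
For any real $\rho\in[0,1]$, define $y(\rho)$ and $y^*(\rho)$ by~\eqref{eq:mech}, and set
\[
\theta^-(\rho)=\sigma\big(\xi_0(y(\rho))\big),\qquad\theta^+(\rho)=\sigma\big(\xi_0(y^*(\rho))\big).
\]
Then $\theta^\pm(0)=\theta_0$ and $\theta^\pm(1)=\theta_1$. For $\rho=p/q\in(0,1)$ put
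\[
J_\rho=(\theta^-(\rho),\theta^+(\rho))=(\sigma(\zeta_{q-p-1}),\sigma(\zeta_{q-p})).
\]
By Proposition~\ref{prop:order} this interval is nonempty, and for $\theta\in J_\rho$ the cycle $(\zeta_j)$ is an orbit of~\eqref{eq:sing} that avoids $\{\sigma=\theta\}$. The same is true of the fixed point $\bar\xi^0$ for $\theta\in J_0$, and of $\bar\xi^1$ for $\theta\in J_1$.

\textit{Parts (i) and (ii).} We count Farey fractions, as is usual for interval maps with a gap. Suppose first that $\rho<\rho'$ and that no fraction of denominator at most $Q$ lies strictly between them. Then $\lceil n\rho\rceil-1=\lfloor n\rho'\rfloor$ for $-Q\le n\le-1$. So $y(\rho)$ and $y^*(\rho')$ agree for $-Q<n<0$, and~\eqref{eq:memory} gives
\begin{equation}\label{eq:farey}
|\theta^-(\rho)-\theta^+(\rho')|\le C'\kappa^Q .
\end{equation}
Now take any reals $0\le\rho<\rho'\le1$. The fractions of denominator at most $Q$ cut $[\rho,\rho']$ into at most $Q^2$ pieces. Apply~\eqref{eq:farey} to each piece, add up, and let $Q\to\infty$. This yields
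\begin{equation}\label{eq:jumps}
\theta^-(\rho)-\theta^+(\rho')=\sum_{r\in\mathbb Q\cap(\rho,\rho')}|J_r|>0 .
\end{equation}
Hence $\theta_1<\theta_0$ and (i) holds. The set in (ii) is compact, and it has no isolated point because the intervals $J_\rho$ have disjoint closures. By~\eqref{eq:farey} it is covered, for every $Q$, by at most $Q^2$ intervals of length $C'\kappa^Q$. So its Hausdorff dimension is zero, and it is a Cantor set.

\textit{Part (iii).} For $\rho\in\{0,1\}$, put $q=1$ and let $\zeta_0$ be the fixed point. Choose closed $\dist$-balls $B_j$ of a common radius around the points $\zeta_j$, so small that $\sigma(B_j)\cap J=\emptyset$. By Lemma~\ref{lem:contr} and Proposition~\ref{prop:burst}, for small $\eps$ the burst map sends $B_j\times[-c\delta,c\delta]$ into the interior of $B_{j+p}\times[-c\delta,c\delta]$. The burst has the prescribed number of spikes. These sets are convex in the coordinates $(\ell,\omega)$. Give tangent vectors $(r,\omega)$ the norm $\osc r+L|\omega|$, with $L$ large and fixed. For small $\eps$, the derivative in Proposition~\ref{prop:burst} has norm at most $(1+\kappa)/2$. The $q$th iterate is thus a contraction, and its fixed point gives the required stable cycle.

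Finally, by (ii), finitely many compact subintervals of the $J_\rho$ with $0<\rho<1$ cover all of $[\theta_1,\theta_0]$ except a set of arbitrarily small measure. Since $\Gamma$ is a diffeomorphism, the last assertion follows from (iii). \qed

\subsection{Existence of canard cycles}
\begin{proof}[Proof of Theorem~\ref{thm:canard}]
\textit{Singular cycles.} A group of $N$ spikes, followed by one more after a time $\tau\ge0$, acts on $\Delta$ by
\[
\hat F_\tau(\xi)=P\big(\psi^\tau(\xi+H\mu)+k_0\mu\big)=P\big(\xi+H\mu+k_0\psi^{-\tau}\mu\big).
\]
This is a contraction by Lemma~\ref{lem:contr}. Its fixed point is
\[
\hat\xi_i(\tau)=\mu_i\,\frac{H+k_0e^{\lambda_i\tau}}{e^{\lambda_iS}-1},
\]
where the smooth function $S=S(\tau)>0$ is determined by $W(\hat\xi)=I$. Put $\theta_c(\tau)=\sigma(\hat\xi(\tau))$, so that $\theta_c(0)=\theta_1$. Differentiating in $\tau$ gives
\[
\hat\xi_i'=\lambda_i\hat\xi_i\left[\frac{k_0e^{\lambda_i\tau}}{H+k_0e^{\lambda_i\tau}}-\frac{S'}{1-e^{-\lambda_iS}}\right].
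\]
These numbers sum to zero, so $S'>0$ and the bracket is strictly increasing in $\lambda_i$. Thus $-\hat\xi'$ is single-crossing and has a negative entry. By~\eqref{eq:sc}, $\theta_c'>0$.

\textit{Persistence.} Let $[0,\tau_*)$ be the largest interval on which the inequality
\begin{equation}\label{eq:level}
W\big(\psi^\tau(\xi+H\mu)\big)>I+H-k_0
\end{equation}
holds at $\xi=\hat\xi(\tau)$. Fix $\tau\in(0,\tau_*)$, and a closed $\dist$-ball $B$ around $\hat\xi(\tau)$ on which~\eqref{eq:level} holds. Since $k_0\le H$, we have $T(\xi+H\mu)>\tau$ on $B$.

By Lemma~\ref{lem:flight}, $T_\eps$ has negative derivative along the $\psi$-orbit of $\xi+H\mu$. For each $c>0$ and small $\eps$, it exceeds $\tau$ where $W=I+H+c\delta$ and is less than $\tau$ where $W=I+H-c\delta$. So this orbit contains a unique point $u=u_\eps(\xi)$ with $T_\eps(u)=\tau$. This point is continuous in $\xi$, and $u=\xi+H\mu+o(\delta)$ uniformly on $B$.

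Let $k=(H+\delta\gamma)/N$, with $\gamma$ in a compact interval $Y$ whose interior contains $\Gamma(\sigma(B))$. Start from $(\vr,u)$. The next spike comes after a time $\tau$. By~\eqref{eq:level}, Lemma~\ref{lem:flight}(b) applies after this spike, so the burst ends. Let $u'$ be the state after $N$ further resets. As in~\eqref{eq:afterN},
\[
u'=\hat F_\tau(\xi)+H\mu+o(1),\qquad W(u')=I+H+\delta\big(\gamma-\Gamma(\sigma(\hat F_\tau(\xi)))\big)+o(\delta).
\]
Define $\xi'\in\Delta$ by requiring that $\xi'+H\mu$ lie on the $\psi$-orbit of $u'$. The continuous map
\[
(\xi,\gamma)\longmapsto\big(\xi',\ \gamma-\delta^{-1}(W(u')-W(u))\big)
\]
converges uniformly on $B\times Y$ to $\big(\hat F_\tau(\xi),\Gamma(\sigma(\hat F_\tau(\xi)))\big)$. For small $\eps$ it maps $B\times Y$ into itself, so it has a fixed point by Brouwer's theorem. At such a point, $u$ and $u'$ lie on one $\psi$-orbit and have the same value of $W$. Hence $u'=u$ and the trajectory is periodic. The fixed points converge to the unique fixed point of the limit map, so $\gamma\to\Gamma(\theta_c(\tau))$.

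Finally, the repelling branch attracts in backward time. Tikhonov's theorem, applied backward from the last spike, shows that the cycle follows this branch uniformly on compact subsets of $[0,\tau)$, and that $v>0$ throughout this flight.
\end{proof}

%------------------------------------------------------------
\section{Global attraction}
\label{sec:global}
%------------------------------------------------------------
Let $\theta\in J_\rho$. In each of the three cases of Theorem~\ref{thm:global}, we first show that every orbit of~\eqref{eq:sing} converges to the cycle $(\zeta_j)$.

We will use the following observation twice. Take a forward orbit and extend its sequence of letters arbitrarily to $x\in\{0,1\}^\Z$. By contraction, the orbit is asymptotic to $\xi_n(x)$. The limit points of the forward shifts of $x$ therefore form a nonempty compact shift-invariant set $X$ of admissible sequences. If $X$ contains the periodic sequence $y(\rho)$, then the orbit comes arbitrarily close to the cycle. It then converges to the cycle, since the cycle avoids $\{\sigma=\theta\}$.

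\subsection{Outside the transition interval}
\begin{proposition}\label{prop:outer}
For all $x\in\{0,1\}^\Z$ and all $n$, we have $\theta_1\le\sigma(\xi_n(x))\le\theta_0$.
\end{proposition}

\begin{proof}
For $u,u^*\in\R^m_+$ put $r=\ell(u)-\ell(u^*)$. Write $u\succeq u^*$ if $W(u)\ge W(u^*)$ and $\max(r_i,0)$ is nonincreasing in $i$. In that case $u-u^*$ is single-crossing. If in addition both points lie in $\Delta$, then $\sigma(u)\le\sigma(u^*)$ by~\eqref{eq:sc}. We need three further properties.

First, if $u\succeq u^*$ and $W(u^*)>I$, then $Pu\succeq Pu^*$. Indeed~\eqref{eq:sc} gives $T(u)\ge T(u^*)$, so $P$ subtracts a nonnegative constant from $r$.

Second, if $u\succeq u^*$, $h>0$ and $u_i/\mu_i$ is nonincreasing in $i$, then $u+h\mu\succeq u^*+h\mu$. Indeed $r_i$ is replaced by
\[
\int_0^{r_i}\frac{u_ie^{-\lambda_is}}{u_ie^{-\lambda_is}+h\mu_i}\,ds ,
\]
and the integrand is positive, and nonincreasing in $i$ when $s\ge0$. By~\eqref{eq:sum}, the hypothesis on $u_i/\mu_i$ holds for every $u=\xi_n(x)$.

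Third, $\bar\xi^a+h_1\mu\succeq\bar\xi^a+h_0\mu$ for $a\in\{0,1\}$. Here
\[
r_i=\int_{h_0}^{h_1}\Big(\lambda_ih+\frac{\lambda_ih_a}{e^{\lambda_i\bar T_a}-1}\Big)^{-1}dh .
\]
This is nonincreasing in $i$, because $h\ge h_0\ge h_a/2$ and $t/2+t/(e^t-1)=(t/2)\coth(t/2)$ increases for $t>0$.

Now suppose that $x$ is constant before some index $n_0$. By these properties, raising $x_{n_0}$ from $0$ to $1$ cannot increase $\sigma(\xi_n)$ for any $n$. If $x$ is $0$ in the far past, lower its ones successively from the left to get $\sigma(\xi_n(x))\le\theta_0$. If $x$ is $1$ in the far past, raise its zeros in the same way to get $\sigma(\xi_n(x))\ge\theta_1$. Both bounds extend to all $x$ by~\eqref{eq:memory}.
\end{proof}

For $\rho\in\{0,1\}$, the only admissible sequence is therefore the constant sequence $y(\rho)$. So every orbit converges to the corresponding fixed point.

\subsection{Two slow variables}
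Let $m=2$ and $0<\rho<1$. We order $\Delta$ by $\sigma$. The maps $F_0$ and $F_1$ are increasing, since the signs of $r_1$ and $r_2$ are preserved when $a$ is added in the proof of Lemma~\ref{lem:contr}.

A point below $\zeta_0$ is mapped by $F_0$ to a point below $\zeta_p$. Its orbit cannot stay below $\zeta_0$, because the fixed point of $F_0$ satisfies $\theta_0>\theta>\sigma(\zeta_0)$. The symmetric argument applies above $\zeta_{q-1}$. So every orbit enters one of the intervals $G_j=[\zeta_{j-1},\zeta_j]$, $1\le j<q$. For $j\ne q-p$, the interval $G_j$ is mapped onto $G_{j+p}$. Hence every orbit reaches $G_{q-p}$.

Start the orbit there. If its first letter is $0$, the next point is at or above $\zeta_{q-1}$, so the second letter is $1$. If its first letter is $1$, the next point is at or below $\zeta_0$, so the second letter is $0$. By monotonicity and the second part of Proposition~\ref{prop:order}, the orbit then lies in $G_{j_n}$ at time $n$, successively for $n=2,\dots,q$. It thus follows one period of $y$ or of $y^*$ and returns to $G_{q-p}$.

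The return map along $y$ is an increasing contraction that fixes the left endpoint of $G_{q-p}$. An orbit that follows $y$ once moves towards this endpoint, so it follows $y$ forever and converges to the cycle. The same holds for $y^*$ and the right endpoint.

\subsection{Long bursts}
A sequence in $\{0,1\}^\Z$ is \textit{balanced} if the sums over any two windows of equal length differ by at most $1$.

\begin{proposition}\label{prop:bal}
There is $N_0=N_0(\lambda,\mu,I,H)$ such that, for $N\ge N_0$ and every $\theta$, all admissible sequences are balanced.
\end{proposition}

\begin{proof}
\textit{Step 1: linearisation.} The map $F_0$, its fixed point $\bar\xi=\bar\xi^0$ and the constant $\kappa$ do not depend on $N$. As $N\to\infty$ we have $h_1=H+H/N\to H$. So $\xi_n(x)\to\bar\xi$ uniformly in $n$ and $x$.

Put $\beta_i=e^{-\lambda_i\bar T_0}$ and $\pi_i=\lambda_i\bar\xi_i/\theta_0$, and use the inner product $\langle z,z'\rangle=\sum_iz_iz_i'/\pi_i$. Then $\Pi z=z-W(z)\pi$ is the orthogonal projection onto $E=\{W=0\}$. Differentiating $P$ gives
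\[
M:=DF_0(\bar\xi)=\Pi\,\psi^{\bar T_0}|_E,\qquad b:=\lim_{N\to\infty}N(F_1-F_0)(\bar\xi)=H\,\Pi\,\psi^{\bar T_0}\mu .
\]
The operator $M$ is self-adjoint. The equation $\sum_i\pi_i/(\beta_i-r)=0$ has a root $r_a\in(\beta_{a+1},\beta_a)$ for each $1\le a<m$. The vectors $e^a=(\pi_i/(\beta_i-r_a))_i$ lie in $E$ and satisfy $Me^a=r_ae^a$, so they form an orthogonal basis of $E$. Each is single-crossing and has a negative entry. Since $(1-e^{-\lambda\bar T_0})/\lambda$ is strictly decreasing in $\lambda$, formulas~\eqref{eq:fixed} and~\eqref{eq:sc} give
\[
\sigma(e^a)<0,\qquad\langle b,e^a\rangle=\theta_0\sum_i\frac{1-\beta_i}{\lambda_i}\,e^a_i>0 .
\]
Hence there are constants $c_a>0$ with
\begin{equation}\label{eq:kernel}
\sigma\big(M^n(Mb-b)\big)=\sum_ac_ar_a^n\qquad(n\ge0).
\end{equation}

\textit{Step 2: comparing a sequence with its shift.} Suppose that $x$ is admissible but not balanced. For suitable integers $l\ge1$ and $c$, the bounded sequence $D_n=x_n+\dots+x_{n+l-1}-c$ takes both signs. Note that $D_{n+1}-D_n=x_{n+l}-x_n\in\{-1,0,1\}$. The vectors $z_n=N(\xi_{n+l}-\xi_n)\in E$ satisfy
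\[
z_{n+1}=M_nz_n+(D_{n+1}-D_n)\,b_n .
\]
Here $M_n$ is the mean of $DF_{x_{n+l}}$ over the segment $[\xi_n,\xi_{n+l}]$, and $b_n=N(F_1-F_0)(\xi_n)$. As $N\to\infty$, we have $M_n\to M$ and $b_n\to b$ uniformly in $n$, $l$ and $x$. In particular the $M_n$ are uniform contractions for large $N$. Summation by parts then shows that, whenever $D_n=0$,
\begin{equation}\label{eq:rep}
\sigma(z_n)=\sum_{j<n}K(n,j)D_j,\qquad K(n,j)=\sigma\big(M_{n-1}\cdots M_{j+1}(M_jb_{j-1}-b_j)\big).
\end{equation}

Fix $r\in(r_1,1)$. We claim that for large $N$,
\begin{equation}\label{eq:decay}
0<K(n+1,j)\le rK(n,j)\qquad\text{for all }n>j .
\end{equation}
Indeed, $r_1$ is the simple dominant eigenvalue of $M$. So there is a narrow closed cone around $-e^1$ that is invariant under every $M'$ near $M$, and whose nonzero vectors satisfy $0<\sigma(M'z)\le r\sigma(z)$. The vector $Mb-b$ has a positive component along $-e^1$, so $M^L(Mb-b)$ lies in the interior of this cone for some $L$. For large $N$, this proves~\eqref{eq:decay} when $n-j>L$. The finitely many other values of $n-j$ follow from~\eqref{eq:kernel} by continuity.

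\textit{Step 3: $D$ cannot change sign.} Put $A_n^\pm=\sum_{j<n}K(n,j)\max(\pm D_j,0)$. These sums are bounded, by~\eqref{eq:decay}. Call $n$ a \textit{switch to $\pm$} if $D_n=0$, $D_{n+1}=\pm1$, and $D$ has a last nonzero value before $n$, of sign $\mp$. There is at least one switch, and successive switches have opposite signs.

At a switch to $+$ we have $x_{n+l}=1$ and $x_n=0$. Admissibility gives $\sigma(z_n)\ge0$, so $0<A_n^-\le A_n^+$ by~\eqref{eq:rep}. Likewise $0<A_n^+\le A_n^-$ at a switch to $-$. In particular both signs occur before any switch, so every switch is preceded by another.

Let $n$ be a switch to $+$, and let $n'$ be the next switch. Since $D_j\ge0$ for $n\le j<n'$, inequality~\eqref{eq:decay} gives
\[
\min(A_{n'}^+,A_{n'}^-)\le A_{n'}^-\le rA_n^-=r\min(A_n^+,A_n^-).
\]
The same holds with the signs reversed. The positive quantity $\min(A_n^+,A_n^-)$ therefore grows without bound as we go backward through the switches. This is a contradiction.
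\end{proof}

Let $N\ge N_0$ and $0<\rho<1$, and take a minimal shift-invariant subset of $X$. It consists of balanced sequences. By the classification of Morse and Hedlund~\cite{MH}, a minimal subshift of balanced sequences is either a constant sequence, or the periodic or Sturmian subshift of some slope $\rho'\in(0,1)$. In the latter case it contains both $y(\rho')$ and $y^*(\rho')$.

Constant sequences are not admissible, since $\theta_1<\theta<\theta_0$. Admissibility of $y(\rho')$ and $y^*(\rho')$ at $n=0$ gives $\theta^-(\rho')\le\theta\le\theta^+(\rho')$. By~\eqref{eq:jumps}, $\rho'=\rho$. So $X$ contains $y(\rho)$, and the orbit converges to the cycle.

\subsection{Proof of Theorem~\ref{thm:global}}
Discard the points $w$ for which $W(w)+jk_0=I+H$ for some integer $j\ge0$. They form a null set. For any other $w$, let $j\ge0$ be the least integer with $W(w)+jk_0>I+H$. By Lemma~\ref{lem:flight}, the first burst that follows a silent phase starts at $\xi=P(w+jk_0\mu)+o(1)$, with $\omega=o(\delta)$.

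The set $\{\sigma=\theta\}$ is null in $\Delta$. Moreover $P$ is a submersion, and $F_0,F_1$ are local diffeomorphisms. So for almost every $w$, the orbit of $P(w+jk_0\mu)$ under~\eqref{eq:sing} never meets this set. We have shown that this orbit converges to the cycle. After finitely many steps it therefore enters the interior of one of the balls $B_i$ from the proof of Theorem~\ref{thm:stair}(iii).

Apply Proposition~\ref{prop:burst} to these finitely many steps. For all $\eps$ below a bound depending on $w$, the true trajectory enters $B_i\times[-c\delta,c\delta]$, and hence converges to the stable cycle. The dominated convergence theorem completes the proof. \qed

%------------------------------------------------------------
\section{Comparison with the planar model}
\label{sec:comp}
%------------------------------------------------------------
For fixed $k$ with $H/k\notin\mathbb N$, the singular limit predicts bursts of $\lceil H/k\rceil$ spikes, whatever the number of slow variables. The difference between one and several slow variables appears only on the scale~\eqref{eq:k}. With one slow variable, $\Delta$ is a point and formula~\eqref{eq:fixed} gives $\theta_0=\theta_1=\lambda_1I$. The interval of Theorem~\ref{thm:stair} then collapses, and the function $\theta_c$ of Theorem~\ref{thm:canard} is constant. This agrees with the explosive branches computed in~\cite{DKR}.

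Any second current with a different decay rate, however small its weight, opens the interval for small $\eps$. As an example, take $f(v)=|v|$, $I=0.1$, $\vr=0.2$ and $N=2$, as in~\cite{DKR}. Split the adaptation current with $\mu=(\frac12,\frac12)$ and $\lambda=(1,2)$. Then~\eqref{eq:fixed} reduces to quadratic equations, which give $\theta_0\approx0.1232$ and $\theta_1\approx0.1205$. The transition interval has length about $1.4\times10^{-3}\,\eps\log(1/\eps)$. For small $\eps$ it contains stable cycles with burst sizes $(2,2,3)$, $(2,3)$ and $(2,3,3)$, met in this order as $k$ decreases. None of them follows the repelling branch for a slow time of order one.

%------------------------------------------------------------
\section{Conclusion and perspectives}
\label{sec:conc}
%------------------------------------------------------------
For AIF models with at least two spike-triggered adaptation currents of distinct decay rates, we have shown that spike-adding takes place over a parameter interval of algebraic width. In the limit $\eps\to0$, the mean number of spikes per burst of the stable cycles we constructed climbs from $N$ to $N+1$ along a complete devil's staircase. Reset-induced canard cycles still exist, and their parameter values vary on the same scale.

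Several questions remain open. When $m\ge3$ and $N<N_0$, we have proved that the Sturmian cycles exist and are stable, but we have not excluded other attractors inside the transition interval. For a given $\eps>0$, Theorem~\ref{thm:stair} provides only finitely many steps, and it does not describe the dynamics between them. We have also not determined the stability of the canard cycles. Finally, our proofs use the fact that adaptation is independent of the voltage between spikes. The dependence of the fold delay on the slow speed does not require this, so it would be natural to look for the same staircase in models with subthreshold adaptation and in smooth square-wave bursters with two slow variables.

\end{document}
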